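# When Do Stein Associations Cooperate? Estimation Thresholds for Mixtures of Single Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a sparse single index model in which the response is correlated with the index with probability $\alpha$, and otherwise depends on it only at a higher order. In the case studied so far, this mixture is as hard as the easier of its two parts. We ask whether it can be easier than both. For every link, which may vary with the dimension $d$, and every polynomial sparsity $s\le d$, we determine the sample size for efficient estimation up to a factor $d^{o(1)}$. The upper bound is a polynomial-time algorithm, and the lower bound holds for polynomials of degree $d^{\Omega(1)}$.

Two orders cooperate polynomially only when one is the first, the other is some $k\ge3$, and $s>\sqrt d$. This creates a new phase, with sample size $d/\alpha^{2(k-2)/(k-1)}$, in which testing is polynomially easier than estimation. There the threshold is sharp, and we find its exact constant.

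## 1 Introduction

In a single index model, a response $Y$ depends on a Gaussian covariate $X\in\mathbb R^d$ only through $X^\top\beta^*$. The cost of finding an $s$-sparse $\beta^*$ efficiently depends on the order at which this dependence first appears. A correlation with the index requires about $s$ samples, and a correlation with its square requires about $s^2$.

Wang, Yang and Wang [22] interpolate between these cases. Each response is drawn from a link of the first type with probability $\alpha$, and from a link of the second type otherwise. For $s\ll\sqrt d$ and signal-to-noise ratio $\gamma$, their computational sample size is $s/(\alpha^2\gamma)\wedge s^2/\gamma^2$, up to logarithms. One should therefore use the better association and ignore the other.

This leaves two questions. (i) Can two associations together make estimation polynomially easier than either does alone? (ii) If so, where is the threshold?

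Here is an example of the answer. Let $s=d$, add Gaussian noise to the response, and use the link $\tanh z$ with probability $\alpha=d^{-1/2}$ and the link $z^2e^{-z^2}$ otherwise. The first-order association alone calls for $d^2$ samples, and so does the fourth-order one. Together they need only $d^{5/3}$ samples, and low-degree estimators cannot do better. Testing needs at most $d^{3/2+o(1)}$.

**Main Contribution.** We give one formula, (3.1), for the sample exponent of every link at every polynomial sparsity, with matching bounds and no regularity assumption on the link. In the cooperative phase we also find a threshold $n^*$ with an explicit constant. Polynomial time suffices at $(1+\varepsilon)n^*$. Degree $d^{\delta}$ fails at $(1-\varepsilon)n^*$, where $\delta$ does not depend on $\varepsilon$. Since testing is easy in this phase, both lower bounds are proved directly for estimation.

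**Related Work.** Damian et al. [7] show that a fixed link with generative exponent $k\ge2$ needs about $d^{k/2}$ samples, and Chen et al. [6] obtain about $s^k$ under sparsity. Joshi et al. [13] allow the link to vary with $d$, and their lower bound is a minimum over harmonic degrees. Hardness for the balanced version of the model in [22] is studied in [1, 5]. These computational lower bounds go through testing against independence. By Proposition 3.4, that route cannot reach our threshold in the cooperative phase.

The mechanism behind our algorithms is known. Montanari and Richard [16] show that side information can start the power method in tensor PCA, and related effects appear in [3, 18]. The recursion that defines $n^*$ is the small-overlap form of the state evolution in [4], which is proved for $n\asymp d$. At order two it gives the threshold of [15]. We take partial traces from [7, 10] and self-avoidance from [11]. Azar and Nadler [2] combine first- and second-order information in sparse classification, and save a constant factor in the number of labels.

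Low-degree estimation bounds originate with Schramm and Wein [19]. We use the dual certificates of Sohn and Wein [20], and our starting point is their certificate for the planted submatrix. Later certificates treat spiked matrices, tensors and hypergraphs [8, 9, 14], and [21] relates low-degree estimation to the Franz–Parisi potential in Gaussian additive models. A single index model is not additive, and its parameter has a fixed norm. We handle the first difficulty with conditional cumulants and the second with a Mayer expansion.

## 2 Background

### 2.1 Statistical Model

We observe $n$ independent copies of $(Y,X)$. Here $X\sim N(0,I_d)$, and the law of $Y$ given $X$ depends only on $Z=X^\top\beta^*$. We call this conditional law the *channel*. It is known and may depend on $d$. The parameter lies in
$$\mathcal B(s)=\{\beta:\|\beta\|_2=1,\ \|\beta\|_0\le s\}.$$
Throughout, $d\to\infty$, $d^{c_0}\le s\le d$ and $n\le d^{C_0}$, for constants $c_0\in(0,1/2)$ and $C_0$. Let $\mathrm{He}_k$ be the monic Hermite polynomials, and let $h_k=\mathrm{He}_k/\sqrt{k!}$.

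**Definition 2.1** (Association of order $k$)**.** Set
$$\zeta_k(y)=\mathbb E[h_k(Z)\mid Y=y],\qquad a_k=\mathbb E[\zeta_k(Y)^2]\le1,\qquad \Lambda(q)=\sum_{k\ge1}a_kq^k .$$

Thus $a_k$ is the largest squared correlation between $h_k(Z)$ and a transformation $\psi(Y)$. For $k=1,2$, it is the square of the Stein association of [22], normalized and optimized over $\psi$. The least $k$ with $a_k>0$ is the generative exponent of [7].

Our main example is the mixture of [22],
$$Y=\begin{cases}f_1(Z)+\xi&\text{with probability }\alpha,\\ f_2(Z)+\xi&\text{with probability }1-\alpha,\end{cases}\qquad \xi\sim N(0,\sigma^2).\tag{2.1}$$
Let $\phi_\sigma$ be the density of $\xi$, and put $r_{l,j}(y)=\mathbb E[h_j(Z)\phi_\sigma(y-f_l(Z))]$.

**Lemma 2.2.** Fix $\sigma>0$ and bounded links $f_1,f_2$. Suppose that $\mathbb E[Zf_1(Z)]\ne0$ and that $f_2(Z)+\xi$ has generative exponent $k\ge3$. As $\alpha\to0$,
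$$a_1=(A_1+o(1))\alpha^2,\qquad a_j=O(\alpha^2)\quad(1<j<k),\qquad a_k=A_k+o(1),$$
where $A_1=\int r_{1,1}^2/r_{2,0}$ and $A_k=\int r_{2,k}^2/r_{2,0}$ are positive and finite.

The proof is in §C.4. Bounded links of every generative exponent exist, and $z^2e^{-z^2}$ has exponent four [7]. Gaussian noise does not change the exponent, because Gaussian convolution is injective.

### 2.2 Computational Model

**Definition 2.3** (Low-degree risk)**.** A degree-$D$ estimator is a $d\times d$ matrix $\widehat M$ whose entries are polynomials of degree at most $D$ in $X_1,\dots,X_n$. Their coefficients are arbitrary measurable functions of $Y_1,\dots,Y_n$. Let
$$R_D=\inf_{\widehat M}\sup_{\beta^*\in\mathcal B(s)}\mathbb E\|\widehat M-\beta^*\beta^{*\top}\|_F^2 .$$

We estimate $\beta^*\beta^{*\top}$ so that the sign of $\beta^*$ is no obstacle. The zero estimator has risk one. A bound $R_D\ge1-o(1)$ at degree $d^{\Omega(1)}$ is standard evidence of hardness, but it is not a statement about all algorithms.

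We call $\widehat\beta$ *consistent* if $\min_\pm\|\widehat\beta\pm\beta^*\|_2\to0$ in probability, uniformly over $\mathcal B(s)$. Running times count arithmetic operations and evaluations of the $\zeta_j$.

## 3 Main Results

We state the lower bounds here and the matching upper bounds in §A.

### 3.1 Lower Bounds

With the convention $1/0=\infty$, define
$$N^*=\frac{s}{a_1}\ \wedge\ \inf_{k\ge2}\frac{(s\wedge\sqrt d)^k}{a_k}\ \wedge\ \inf_{k\ge3}\frac{d}{(a_1^{k-2}a_k)^{1/(k-1)}}.\tag{3.1}$$

**Theorem 3.1.** For every $\varepsilon>0$ there is $\delta=\delta(\varepsilon,c_0,C_0)>0$ with the following property. For every sequence of channels, if $n\le d^{-\varepsilon}N^*$ and $D\le d^\delta$, then $R_D\ge1-o(1)$.

The proof is in §B.1. Theorem A.1 gives a consistent polynomial-time estimator when $n\ge d^{\varepsilon}N^*$.

The first two terms of (3.1) use one association each. The third uses two, one of which is always $a_1$. It is a weighted geometric mean of $d/a_1$ and $d/a_k$, so it gives no gain when $a_k\le a_2$. For $s\le\sqrt d$, it is at least the same mean of $s/a_1$ and $s^k/a_k$, so again it gives no gain.

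The hard instance of [22] has $a_k=\bar\gamma^k$ for even $k$ and $a_k=\alpha^2\bar\gamma^k$ for odd $k$, where $\bar\gamma=\gamma/(1+\gamma)$. For that instance,
$$N^*=\frac{s}{\alpha^2\bar\gamma}\wedge\frac{s^2\wedge d}{\bar\gamma^2},$$
which extends their rate beyond $s\ll\sqrt d$.

We next consider the regime in which the third term is the smallest. Fix $k\ge3$ and put
$$F(q)=a_1+ka_kq^{k-1},\qquad q_*=\Big(\frac{a_1}{k(k-2)a_k}\Big)^{1/(k-1)},$$
$$n^*=d\max_{q>0}\frac q{F(q)}=\frac{dq_*}{F(q_*)}=\frac{k-2}{k-1}\cdot\frac{d}{\big(k(k-2)\,a_1^{k-2}a_k\big)^{1/(k-1)}}.\tag{3.2}$$

**Assumption 3.2.** The association $a_k$ is bounded away from zero, and $a_j=O(a_1)$ for $1<j<k$. For some constant $c>0$,
$$d^{-1/2+c}\le q_*\le d^{-c}\,s/d .$$

**Theorem 3.3.** Under Assumption 3.2, for every fixed $\varepsilon\in(0,1)$, if $n\le(1-\varepsilon)n^*$ and $D\le d^{c/4}$, then $R_D\ge1-o(1)$.

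The proof is in §B.2. Theorem A.2 gives a consistent polynomial-time estimator when $n\ge(1+\varepsilon)n^*$.

Informally, a direction whose squared overlap with $\beta^*$ is $q$ can be updated to one with squared overlap $nF(q)/d$. The first order drives this map for small $q$, and order $k$ drives it for large $q$. The bottleneck between them is at $q_*$, and it opens at $n=n^*$.

### 3.2 Phase Transition

For the mixture in Lemma 2.2,
$$N^*\asymp\frac s{\alpha^2}\ \wedge\ (s\wedge\sqrt d)^k\ \wedge\ \frac d{\alpha^{2(k-2)/(k-1)}}.$$
When $s>\sqrt d$, there are three regimes.

1. For $\alpha\le d^{-(k-1)/4}$, we have $N^*\asymp d^{k/2}$. The first link does not change the exponent.

2. For $d^{-(k-1)/4}\le\alpha\le(s/d)^{(k-1)/2}$, we have $N^*\asymp d/\alpha^{2(k-2)/(k-1)}$, which does not depend on $s$. When $\alpha$ is polynomially far from both endpoints, this is polynomially smaller than both single-order rates. Assumption 3.2 then holds, so the threshold is (3.2) with $a_1=A_1\alpha^2$ and $a_k=A_k$.

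3. For $\alpha\ge(s/d)^{(k-1)/2}$, we have $N^*\asymp s/\alpha^2$. Thresholding the first-order statistic has the optimal exponent.

At $\alpha=0$, the low-degree bound $d^{k/2}/D^{k/2-1}$ of [7] weakens steadily as $D$ grows. In the second regime, by contrast, degree $d^{c/4}$ does not save even a constant factor.

### 3.3 Implication for Hypothesis Testing

Let the null hypothesis be that $Y$ and $X$ are independent, with the same marginal laws.

**Proposition 3.4.** If $n\ge d^{1/2+\varepsilon}/a_1$ for a fixed $\varepsilon>0$, then a polynomial-time test has vanishing errors of both types, uniformly over $\mathcal B(s)$.

The proof is in §B.5. Under Assumption 3.2, $n^*\asymp dq_*/a_1\ge d^{1/2+c}/a_1$. Testing is therefore polynomially easier than low-degree estimation throughout that regime.

## A Upper Bounds

Write $\beta=\beta^*$, and let $q(w)=(w^\top\beta)^2$ for a unit vector $w$. The letter $L$ denotes a sufficiently large fixed power of $\log d$.

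For a multi-index $\mathbf j\in\mathbb N^d$, let $\mathrm{He}_{\mathbf j}(x)=\prod_l\mathrm{He}_{\mathbf j_l}(x_l)$. Let $\mathbf H_k(x)$ be the order-$k$ tensor whose entry at a word of length $k$ is $\mathrm{He}_{\mathbf j}(x)$, where $\mathbf j$ counts the letters of the word. For a batch of $n'$ samples and an order-$k$ tensor $B$, put
$$\widehat T(B)=\frac1{n'a_k\sqrt{k!}}\sum_i\zeta_k(Y_i)\langle B,\mathbf H_k(X_i)\rangle,\qquad \nu_k=\frac{n'a_k}{L^2},\qquad\tau=\nu_k^{-1/2}.$$

A *step of order $k$* takes a tensor $B$ of order $k-1$ with $\|B\|_F=1$. On a fresh batch it computes $u_j=\widehat T(e_j\otimes B)$ for all $j$, and returns $u/\|u\|_2$. A *thresholded step* first sets to zero the entries with $|u_j|\le2\tau$. A step *from $w$* uses $B=w^{\otimes(k-1)}$. For $k=1$, we take $B=1$.

**Theorem A.1.** For every fixed $\varepsilon>0$ and every sequence of channels, if $n\ge d^\varepsilon N^*$, then there is a consistent polynomial-time estimator.

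The proof is in §B.3. Fresh batches lose a constant factor, so attaining $n^*$ requires us to reuse the data.

Fix integers $T<J$. Split $n_1$ samples into $J$ equal groups. Draw uniformly at random $J$ mutually orthogonal subspaces of dimension $\lfloor d/J\rfloor$, with projections $P_1,\dots,P_J$. Set $q_0=0$ and, for $1\le t\le T$,
$$\theta_t=1-\frac{T-t}J,\qquad q_t=\theta_t^2\,\frac{n_1}d\,F(q_{t-1}),\qquad \varphi_t(y,z)=\zeta_1(y)+\sqrt{k\,q_{t-1}^{k-1}}\,\zeta_k(y)h_{k-1}(z).$$
For $S,H\subset[J]$ of size $T-t$, let $w_t(S,H)$ be the normalization of
$$u=\sum_{h\notin H}\sum_{g\notin S}\ \sum_{i\in\text{group }g}\varphi_t\Big(Y_i,\ X_i^\top w_{t-1}(S\cup\{g\},H\cup\{h\})\Big)P_hX_i.\tag{A.1}$$
No $w_0$ is needed, because $\varphi_1=\zeta_1$.

**Theorem A.2.** Under Assumption 3.2, fix $\varepsilon\in(0,1)$ and let $n\ge(1+\varepsilon)n^*$. There are constants $T,J$ such that $w_T(\varnothing,\varnothing)$, followed by $O(\log d)$ steps of order $k$, gives a consistent polynomial-time estimator.

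The proof is in §B.4.

## B Proof of Main Results

We use two standard facts. First, the Hermite generating function gives
$$\mathbb E[\mathrm{He}_{\mathbf j}(X)\mid Z,Y]=\beta^{\mathbf j}\,\mathrm{He}_{|\mathbf j|}(Z).\tag{B.1}$$
Second, a Gaussian polynomial $P$ of degree $k$ satisfies $\|P\|_p\le(p-1)^{k/2}\|P\|_2$ for $p\ge2$ [12]. By Jensen's inequality, also $\|\zeta_k(Y)\|_p\le(p-1)^{k/2}$.

Let $W$ be a product of boundedly many factors. Each factor is either some $\zeta_l(Y)$ with $l$ bounded, or a polynomial in $X$ of bounded degree and bounded $L^2$ norm. Markov's inequality with $p=\log^2d$, followed by Cauchy–Schwarz, gives for bounded $j$
$$\mathbb P(|W|>L)=d^{-\omega(1)},\qquad \mathbb E[\zeta_j(Y)^2|W|]\le La_j+d^{-\omega(1)}.\tag{B.2}$$

Let $m_k(y)=\mathbb E[\mathrm{He}_k(Z)\mid Y=y]$. Define the cumulants $b_k(y)$ by the first identity below, where $\pi$ ranges over the set partitions of $[k]$, and then define $\bar m_k$ and $\bar a_k$:
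$$m_k=\sum_\pi\prod_{P\in\pi}b_{|P|},\qquad \bar m_k=\sum_\pi\prod_{P\in\pi}|b_{|P|}|,\qquad \bar a_k=\frac{\mathbb E[\bar m_k(Y)^2]}{k!}.$$
Put $\Psi_D(q)=\sum_{k=1}^Dk\bar a_kq^{k-1}$. The next three lemmas are proved in §C.

**Lemma B.1.** Let $s+D\le d/2$ and $D^2\le s$, and put $\varpi=s^2/(d-s-D)^2$. Suppose that $x>0$, $\mu\in(0,1]$ and $\lambda\ge1$ satisfy
$$\frac ns\,\Psi_D\Big(\frac{x+D\lambda}s\Big)\le\mu,\qquad d\varpi\Big(\sinh\mu+\frac{\cosh\mu}\lambda\Big)\le x.\tag{B.3}$$
Then, for every channel,
$$R_D\ge1-\frac1s-\Big(\frac xs\Big)^2e^{11D^4/d}.$$

**Lemma B.2.** Fix $c,C>0$. Uniformly over channels, $q\le d^{-c}$ and $D\le d^{c/4}$,
$$\Psi_D(q)\le(1+o(1))\Lambda'(q)+d^{-C}.$$

**Lemma B.3.** Let $k$ be bounded and $\nu_k\ge1$. For each fixed order-$k$ tensor $B$, with probability $1-d^{-\omega(1)}$,
$$|\widehat T(B)-\langle B,\beta^{\otimes k}\rangle|\le\tau\|B\|_F.\tag{B.4}$$
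Under the null hypothesis of §3.3, the same holds with $\beta=0$.

Now consider a step with tensor $B$. Put $\rho=\langle B,\beta^{\otimes(k-1)}\rangle$, and assume $\nu_k\rho^2\ge4$.

1. With probability $1-d^{-\omega(1)}$, the output has $q\ge(1\wedge\nu_k\rho^2/d)/16$.
2. With probability $1-d^{-\omega(1)}$, the thresholded output is within $6\sqrt{s/(\nu_k\rho^2)}$ of $\pm\beta$.
3. Suppose that $a_k$ is bounded below and the step is from some $w$. With probability $1-O(1/n')$, the output has $q\ge c_1(1\wedge n'\rho^2/d)$, where $c_1>0$ is a constant.

For the lower bounds we may decrease $s$. In §B.1 and §B.2 we replace it by $s\wedge\lfloor d/\log d\rfloor$, so that $d\varpi=(1+o(1))s^2/d$. This changes $N^*$ and $s/d$ by at most a factor $O(\log d)$.

### B.1 Proof of Theorem 3.1

Put $\theta=d^{-\varepsilon/2}$, so that $n\le\theta N^*$. By (3.1),
$$na_1\le\theta s,\qquad na_k\le\theta(s\wedge\sqrt d)^k\quad(k\ge2),\qquad \Big(\frac{na_1}d\Big)^{k-2}\frac{na_k}d\le\theta^{k-1}\quad(k\ge3).$$
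Let $G(q)=dq^2\wedge sq$, and set
$$q_1=\frac1s\quad\text{if }s\le\sqrt d,\qquad q_1=\frac1{\sqrt d}\vee\frac{na_1}{\sqrt\theta\,d}\quad\text{otherwise}.$$
We claim that
$$G(q_1)\ge1,\qquad na_kq_1^k\le\sqrt\theta\,G(q_1)\quad\text{for all }k\ge1.\tag{B.5}$$
If $s\le\sqrt d$, then $G(q_1)=1$ and the claim is immediate. Otherwise $q_1\le s/d$, so $G(q_1)=dq_1^2\ge1$. The case $k=1$ follows from the definition of $q_1$, and the case $k=2$ from $na_2\le\theta d$. For $k\ge3$, use $na_k\le\theta d^{k/2}$ if $q_1=d^{-1/2}$. If not, then $na_kq_1^{k-2}/d\le\theta^{k-1-(k-2)/2}\le\theta$. This proves (B.5).

We have $q_1\le d^{-2c}$, where $2c=c_0\wedge\varepsilon/4$. Choose
$$K=\lceil(C_0+1)/c\rceil,\qquad \delta_1=c\wedge\frac{\varepsilon}{4K},\qquad q=d^{\delta_1}q_1\le d^{-c}.$$
Use (B.5) for $k\le K$, and $a_k\le1$ for $k>K$. This gives $n\Lambda(q)\le(K+1)G(q_1)$. Since $G(q)\ge d^{\delta_1}G(q_1)$, we obtain
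$$n\Lambda(q)=o(G(q)),\qquad G(q)\ge d^{\delta_1}.$$

Take $\delta=\delta_1/4$ and
$$\mu=\frac{G(q)}{24sq},\qquad\lambda=\frac1\mu,\qquad x=\frac{sq}4.$$
Since $\sinh\mu+\mu\cosh\mu\le3\mu$ and $d\varpi\le2s^2/d$, the second condition in (B.3) holds. Since $D\le G(q)/96$, we have $D\lambda\le sq/4$. Also $\Lambda'(q/2)\le\Lambda(q)/q$, so Lemma B.2 gives
$$\frac ns\Psi_D(q/2)\le\frac{2n\Lambda(q)}{sq}+\frac1{sd}\le\mu .$$
Lemma B.1 now yields $R_D\ge1-1/s-O(q^2)$. ∎

### B.2 Proof of Theorem 3.3

In $\Lambda'(q_*)$, the orders $1<j<k$ contribute $O(a_1q_*)$, and the orders $j>k$ contribute $O(q_*^k)$. Hence $\Lambda'(q_*)=(1+o(1))F(q_*)$.

Put $\eta=\varepsilon/4$ and
$$\mu=(1-2\eta)\frac{dq_*}s=o(1),\qquad\lambda=\frac1{\eta\mu},\qquad x=(1-\eta)sq_* .$$
Then
$$d\varpi\Big(\sinh\mu+\frac{\cosh\mu}\lambda\Big)=(1+o(1))(1+\eta)(1-2\eta)\,sq_*\le x.$$
Since $D=o(dq_*^2)$, we have $D\lambda\le\eta sq_*$, and so $(x+D\lambda)/s\le q_*$. By Lemma B.2 and (3.2),
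$$\frac ns\Psi_D(q_*)\le(1+o(1))(1-\varepsilon)\frac{dq_*}s\le\mu .$$
Assumption 3.2 forces $c\le1/4$ and $s\ge\sqrt d$, so $D^2\le s$ and $D^4\le d$. Lemma B.1 gives $R_D\ge1-1/s-O(q_*^2)$. ∎

### B.3 Proof of Theorem A.1

Split the data into a sufficiently large constant number of equal batches. We claim that one of the following holds, with $k$ bounded in terms of $\varepsilon,c_0,C_0$:

- (a) $\nu_1\ge d^{\varepsilon/4}s$;
- (b) $k\ge2$ and $\nu_k\ge d^{\varepsilon/2}s^k$;
- (c) $k\ge2$ and $\nu_k\ge d^{\varepsilon/2+k/2}$;
- (d) $k\ge3$ and $\nu_1^{k-2}\nu_k\ge d^{(1+\varepsilon/2)(k-1)}$.

Some term of (3.1) is at most $2nd^{-\varepsilon}$, so only the bound on $k$ needs proof. For a term of the second kind, it follows from $d^{c_0k}\le n$. A term of the third kind forces $a_1\ge d^{-2C_0}$, and that term is at least $(s/a_1)a_1^{1/(k-1)}$. So if $k-1>4C_0/\varepsilon$, then (a) holds.

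In case (a), a thresholded step of order one is consistent.

In case (b), choose $j$ to maximize $|\widehat T(e_j^{\otimes k})|$. By (B.4), $|\beta_j|^k\ge s^{-k/2}-2\tau\ge s^{-k/2}/2$. A thresholded step from $e_j$ then has squared error $O(s^k/\nu_k)=o(1)$.

In the other two cases we first find $w$ such that
$$q(w)\ge d^{-1/2}/16,\qquad \nu_k\,q(w)^{k-2}=\Omega(d^{1+\varepsilon/2}).\tag{B.6}$$

In case (c) with $k$ odd, one step with $B=(I_d/\sqrt d)^{\otimes(k-1)/2}$ has $\rho^2=d^{-(k-1)/2}$ and gives (B.6). With $k$ even, start from a uniformly random $w$. It has $q(w)\ge1/(d\log d)$ with probability $1-o(1)$. A step with $B=w\otimes(I_d/\sqrt d)^{\otimes(k-2)/2}$ has $\nu_k\rho^2/d\ge d^{\varepsilon/2}q(w)$, so boundedly many such steps give (B.6).

In case (d), we may assume that (a) and (c) fail. Then $\sqrt d\le\nu_1\le d^{1+\varepsilon/4}$. One step of order one gives
$$q(w)\ge\frac{1\wedge\nu_1/d}{16}\ge\frac{\nu_1}{16d^{1+\varepsilon/4}},$$
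and (B.6) follows from (d).

Once (B.6) holds, each step from $w$ raises a lower bound $q$ on the squared overlap to $\frac1{16}\wedge\Omega(d^{\varepsilon/2}q)$. After boundedly many steps, $q\ge1/16$. A final thresholded step has squared error $O(s/\nu_k)=o(1)$. ∎

### B.4 Proof of Theorem A.2

*Crossing the bottleneck.* Take $n_1=(1+\varepsilon/2)n^*$, ignoring rounding, and let $M\ge1$ be a constant to be chosen later. Choose $T$ so that $(1+\varepsilon/4)^{T-1}\ge4M$. Then choose $J$ so that $(1-T/J)^2(1+\varepsilon/2)\ge1+\varepsilon/4$. By (3.2),
$$q_1\ge q_*/2,\qquad q_t\ge(1+\varepsilon/4)q_{t-1}.$$
Hence $q_T\ge2Mq_*$. Also $q_t\asymp q_*$ for $1\le t\le T$.

Condition on the projections. With probability $1-o(1)$, they satisfy $\|P_h\beta\|_2^2=(1+o(1))/J$ for all $h$. We prove by induction that
$$w_t(S,H)^\top\beta=(1+o_P(1))\sqrt{q_t}.\tag{B.7}$$
There are boundedly many triples $(t,S,H)$. By (A.1), $w_t(S,H)$ lies in the sum of the subspaces indexed outside $H$. It depends only on those $(Y_i,P_hX_i)$ with $h\notin H$ and with $i$ in a group outside $S$.

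Fix $g\notin S$ and $h\notin H$, and condition on $w=w_{t-1}(S\cup\{g\},H\cup\{h\})$. This vector is independent of group $g$ and orthogonal to the range of $P_h$. Write $\varphi=\varphi_t(Y,X^\top w)$ and $F=F(q_{t-1})$. By (B.1), in a basis containing $w$,
$$\mathbb E[\varphi\,X^\top P_h\beta]=\|P_h\beta\|_2^2\Big(a_1+ka_k\,q_{t-1}^{(k-1)/2}(w^\top\beta)^{k-1}\Big)=(1+o(1))\frac FJ .$$

For $j\ge1$, we have $\mathbb E[h_j(X^\top w)\mid Z,Y]=(w^\top\beta)^jh_j(Z)$, and $w^\top\beta$ is polynomially small. Expand $h_{k-1}^2$ in Hermite polynomials and use (B.2), with Cauchy–Schwarz for the cross term of $\varphi^2$. This gives $\mathbb E\varphi^2=(1+o(1))F$. Also by (B.2), both $\mathbb E\varphi^4$ and $\mathbb E[\varphi^2(X^\top P_h\beta)^2]$ are $O(LF)$.

Since $n_1F\asymp dq_*\ge\sqrt d$, Chebyshev's inequality applies within each group. Let $\varphi_{ih}$ be the coefficient of $P_hX_i$ in (A.1). Summing over $g\notin S$ gives
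$$\beta^\top P_hu=(1+o_P(1))\frac{\theta_tn_1F}J,\qquad\sum_i\varphi_{ih}^2=(1+o_P(1))\,\theta_tn_1F.$$

Let $E_h$ be the orthogonal complement of $P_h\beta$ in the range of $P_h$. It is orthogonal to $\beta$ and to the other subspaces. So the projections of the $X_i$ onto $E_h$ are standard Gaussian vectors, independent of $(\varphi_{ih})_i$. The projection of $u$ onto $E_h$ therefore has squared norm $(1+o_P(1))\theta_tn_1Fd/J$. The component of $u$ along $P_h\beta$ has squared norm $O_P(n_1^2F^2)$, which is negligible because $n_1F/d=O(q_*)$.

Summing over the $\theta_tJ$ values of $h$,
$$\beta^\top u=(1+o_P(1))\,\theta_t^2n_1F,\qquad\|u\|_2^2=(1+o_P(1))\,\theta_t^2n_1Fd.$$
This proves (B.7). In particular, $q(w_T(\varnothing,\varnothing))\ge Mq_*$ with probability $1-o(1)$.

*Amplification.* For $t=1,2,\dots$, as long as $2^tMq_*\le c_1$, take a step from the current vector on a batch of size $n'=2^{-t}\varepsilon n^*/4$. By (3.2), $n^*\ge d/(k^2q_*^{k-2})$. So $n'=\Omega(d)$, and if the current squared overlap $q$ is at least $2^{t-1}Mq_*$, then
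$$\frac{n'q^{k-1}}d\ge\frac{\varepsilon\,2^{-t}}{4k^2}(2^{t-1}M)^2q_*=\frac{\varepsilon M}{16k^2}\cdot2^tMq_* .$$
This also shows that $\nu_k\rho^2\ge4$. Take $M\ge16k^2/(\varepsilon c_1)$. Part 3 of Lemma B.3 then gives a new squared overlap of at least $2^tMq_*$. The total failure probability is $O(\log d/d)$, and we end with $q\ge c_1/2$.

A thresholded step on the remaining $\varepsilon n^*/4$ samples has squared error $O(L^2s/n^*)=O(L^2q_*)=o(1)$. ∎

### B.5 Proof of Proposition 3.4

Use order one and two equal batches, so that $\tau^2\sqrt d\to0$. Compute $u_j=\widehat T(e_j)$ on the first batch, and $\widehat T(u)$ on the second. Under the null, (B.4) gives $|\widehat T(u)|\le\tau^2\sqrt d$. Under the alternative, it gives
$$\widehat T(u)\ge u^\top\beta-\tau\|u\|_2\ge1-\tau-\tau(1+\tau\sqrt d).$$
Reject the null when $\widehat T(u)>1/2$. ∎

## C Proof of Lemmas

### C.1 Proof of Lemma B.1

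Let $\beta=v/\sqrt s$, where $v$ is uniform among the vectors in $\{0,\pm1\}^d$ with exactly $s$ nonzero entries. The vector $\mathbf Y=(Y_1,\dots,Y_n)$ is independent of $v$. We construct a random variable $g$, depending on $v$ and the data, such that
$$\mathbb E[gf\mid\mathbf Y]=\mathbb E[v_1v_2f\mid\mathbf Y]\tag{C.1}$$
for every polynomial $f$ of degree at most $D$ in the covariates.

Since $f^2-2fg\ge-g^2$, (C.1) implies $\mathbb E(f-v_1v_2)^2\ge\mathbb E[v_1^2v_2^2]-\mathbb Eg^2$. This remains true when the coefficients of $f$ depend on $\mathbf Y$. By symmetry, summing over the off-diagonal entries gives
$$R_D\ge1-\frac1s-\frac{d^2}{s^2}\,\mathbb Eg^2.\tag{C.2}$$

**Step 1: Graphs.** Identify $A\in\mathbb N^{n\times d}$ with the bipartite multigraph that has $A_{ij}$ distinguishable edges between row $i$ and column $j$, with isolated vertices removed. Let $|A|$ be its number of edges and $k_i$ the degree of row $i$. Let $V(A)$ be its set of columns, and put $\ell(A)=|V(A)|$. Write
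$$A!=\prod_{i,j}A_{ij}!,\qquad \mathrm{He}_A=\prod_{i,j}\mathrm{He}_{A_{ij}}(X_{ij}),\qquad v^A=\prod_jv_j^{\deg j}.$$
Call $A$ *admissible* if columns 1 and 2 have odd degree and all other columns have even degree. With $(s)_\ell$ denoting the falling factorial, $\mathbb E[v_1v_2v^A]$ equals $(s)_{\ell(A)}/(d)_{\ell(A)}$ for admissible $A$, and zero otherwise.

A *splitting* $\pi$ of $A$ partitions the edges at each row into pieces. Let $A_\pi$ be the graph in which every piece becomes a separate row. Let $b(\pi)$ be the product of $b_{|P|}(Y_i)$ over all rows $i$ and all pieces $P$ at $i$. By (B.1),
$$\mathbb E[\mathrm{He}_A\mid\mathbf Y,v]=s^{-|A|/2}v^A\prod_im_{k_i}(Y_i)=s^{-|A|/2}v^A\sum_\pi b(\pi).\tag{C.3}$$

**Step 2: The fixed norm.** Let $\Gamma$ be a graph containing columns 1 and 2. Its *core* $\Gamma_0$ is the union of the components that contain these columns. The other components $\Gamma_1,\dots,\Gamma_\kappa$ are *free*, and we write $\kappa=\kappa(\Gamma)$. For a set $S\ni0$ of indices, let $\Gamma_S=\bigcup_{t\in S}\Gamma_t$.

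Color the columns independently and uniformly with $s$ colors. Let $I_t$ indicate that the colors within $\Gamma_t$ are distinct, and let $\chi_{tt'}$ indicate that $\Gamma_t$ and $\Gamma_{t'}$ share a color. Define
$$U(\Gamma)=s^{\ell(\Gamma)}\,\mathbb E\Big[\prod_tI_t\sum_{\mathcal G}\prod_{tt'\in\mathcal G}(-\chi_{tt'})\Big],$$
where $\mathcal G$ ranges over the connected graphs on $\{0,\dots,\kappa\}$.

All colors are distinct with probability $(s)_{\ell(\Gamma)}/s^{\ell(\Gamma)}$. The indicator of this event is $\prod_tI_t\prod_{t<t'}(1-\chi_{tt'})$. Expand it as a sum over graphs on $\{0,\dots,\kappa\}$, and group the terms by the vertex set $S$ of the component of $0$. The colors inside and outside $\Gamma_S$ are independent, so
$$\sum_{S\ni0}U(\Gamma_S)\,(s)_{\ell(\Gamma)-\ell(\Gamma_S)}=(s)_{\ell(\Gamma)}.\tag{C.4}$$

Penrose's inequality [17] states that, for $\chi_{tt'}\in\{0,1\}$, the signed sum over connected graphs is at most $\sum_{\text{trees}}\prod\chi_{tt'}$ in absolute value. For a fixed tree, removing leaves one at a time bounds the expected product by $\prod_{tt'}\ell(\Gamma_t)\ell(\Gamma_{t'})/s$. Summing over the parent of each $t\ge1$ gives
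$$|U(\Gamma)|\le s^{\ell(\Gamma)}\big(\ell(\Gamma)^2/s\big)^{\kappa(\Gamma)}.\tag{C.5}$$

**Step 3: The certificate.** Define
$$c_A=\frac{s^{-|A|/2}}{(d)_{\ell(A)}}\sum_\pi b(\pi)U(A_\pi),\qquad g=\sum_{\substack{A\text{ admissible}\\|A|\le D}}c_A\,\frac{\mathrm{He}_A}{A!}\,\frac{\mathbf 1\{v_{V(A)}=0\}}{\mathbb P(v_{V(A)}=0)}.$$
It suffices to check (C.1) for $f=\mathrm{He}_B$ with $|B|\le D$.

Given $v$ with $v_V=0$, the columns in $V$ are standard Gaussian, and independent of $\mathbf Y$ and of the other columns. So the term $A$ contributes only if $A=B|_V$, the restriction of $B$ to $V=V(A)$. Its contribution is then
$$c_{B|_V}\,\mathbb E[\mathrm{He}_{B|_{V^c}}\mid\mathbf Y,\ v_V=0].$$
This vanishes unless all columns of $B$ outside $V$ have even degree. Hence both sides of (C.1) vanish when $B$ is not admissible.

Now let $B$ be admissible, and put $\ell=\ell(B)$. Every $V$ with $\{1,2\}\subset V\subset V(B)$ contributes, and
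$$\mathbb E[v^{B|_{V^c}}\mid v_V=0]=\frac{(s)_{\ell-|V|}}{(d-|V|)_{\ell-|V|}}.$$
A pair of splittings of $B|_V$ and $B|_{V^c}$ is the same as a splitting $\pi$ of $B$ in which no piece meets both $V$ and $V^c$. That condition says that $V$ is the column set of $(B_\pi)_S$ for some $S\ni0$. Also $(d)_{|V|}(d-|V|)_{\ell-|V|}=(d)_\ell$. By (C.3) and (C.4),
$$\mathbb E[g\,\mathrm{He}_B\mid\mathbf Y]=\frac{s^{-|B|/2}}{(d)_\ell}\sum_\pi b(\pi)\sum_{S\ni0}U\big((B_\pi)_S\big)\,(s)_{\ell-\ell((B_\pi)_S)}=s^{-|B|/2}\frac{(s)_\ell}{(d)_\ell}\sum_\pi b(\pi).$$
The right side is $\mathbb E[v_1v_2\mathrm{He}_B\mid\mathbf Y]$, which proves (C.1).

**Step 4: Its norm.** Distinct terms of $g$ are orthogonal given $(\mathbf Y,v)$. Indeed, when both indicators equal one, all the columns involved are pure noise. Thus
$$\mathbb Eg^2=\sum_A\frac{\mathbb Ec_A^2}{A!\,\mathbb P(v_{V(A)}=0)},\qquad\mathbb P(v_{V(A)}=0)=\frac{(d-s)_{\ell(A)}}{(d)_{\ell(A)}}.$$
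We have $\kappa(A_\pi)\ge\kappa(A)$ and $\ell(A)^2\le D^2\le s$. So (C.5) gives
$$|c_A|\le s^{-|A|/2}\,\frac{s^{\ell(A)}}{(d)_{\ell(A)}}\Big(\frac{D^2}s\Big)^{\kappa(A)}\prod_i\bar m_{k_i}(Y_i).$$
Since the $Y_i$ are independent,
$$\mathbb Eg^2\le\sum_A\Big(\frac{D^4}{s^2}\Big)^{\kappa(A)}W(A),\qquad W(A)=\varpi^{\ell(A)}\prod_{i:\,k_i>0}\frac{k_i!}{\prod_jA_{ij}!}\cdot\frac{\bar a_{k_i}}{s^{k_i}}.$$

The weight $W$ is multiplicative over components. Among graphs with at most $D$ edges, let $\Sigma_{\rm core}$ be the total weight of the admissible graphs with no free component. Let $\Sigma_{\rm free}$ be the total weight of the nonempty connected graphs whose columns all have even degree. Free components are unordered, so
$$\mathbb Eg^2\le\Sigma_{\rm core}\exp\big(D^4\Sigma_{\rm free}/s^2\big).\tag{C.6}$$

**Step 5: Counting.** The multinomial coefficient in $W$ counts the orderings of the edges at a row. We may therefore regard a row of degree $k$ as $k$ ordered slots, each pointing to a column, with weight $\bar a_ks^{-k}$.

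For each graph counted in $\Sigma_{\rm core}$, fix a spanning forest of two trees, rooted at columns 1 and 2. In each row, one slot leads to the parent. Every other slot either leads to a child or is *loose*, meaning outside the forest. If we erase the targets of the loose slots, each can be restored in at most $D$ ways.

Call a column *defective* if it has an even number of children. The degree of such a column in the forest has the wrong parity, whether or not it is a root. It must therefore be the target of a loose slot, so loose slots are at least as numerous as defective columns. Since $\lambda\ge1$, we obtain an upper bound by summing over forests, with a factor $D\lambda$ for each loose slot and $1/\lambda$ for each defective column. We also drop the requirement that labels be distinct, except that the subtrees below any one column remain distinct.

We show by induction on the height that:

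- the subtrees rooted at a row have total weight at most $\mu$;
- the subtrees rooted at a given column have total weight at most $x/d$.

For a row, we choose its label, its degree $k$ and its parent slot. Each remaining slot contributes at most $x+D\lambda$. By (B.3), the total is at most
$$n\sum_{k\le D}k\,\bar a_ks^{-k}(x+D\lambda)^{k-1}=\frac ns\Psi_D\Big(\frac{x+D\lambda}s\Big)\le\mu.$$
For a column, the sets of $j$ subtrees contribute at most $\mu^j/j!$, with an extra factor $1/\lambda$ when $j$ is even. By (B.3), the total is at most $\varpi(\sinh\mu+\lambda^{-1}\cosh\mu)\le x/d$. This completes the induction, and gives $\Sigma_{\rm core}\le(x/d)^2$.

For a free component, take any of its columns as the root and ignore the parity there. The same count gives
$$\Sigma_{\rm free}\le d\varpi e^\mu\le4e\,s^2/d\le11s^2/d.$$
Substituting these two bounds in (C.6) and (C.2) proves the lemma. ∎

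### C.2 Proof of Lemma B.2

As formal power series, $\sum_kb_kt^k/k!=\log(1+\sum_{k\ge1}m_kt^k/k!)$. Put $Q(t)=\sum_{k\ge1}|m_k|t^k/k!$. Coefficient by coefficient, $\sum_k|b_k|t^k/k!$ is at most $-\log(1-Q)$, and hence $\sum_k\bar m_kt^k/k!$ is at most $1/(1-Q)$. Therefore
$$\frac{\bar m_k}{\sqrt{k!}}\le\sum_{r\ge1}\ \sum_{\substack{k_1+\dots+k_r=k\\k_j\ge1}}\sqrt{\frac{k!}{k_1!\cdots k_r!}}\ \prod_j|\zeta_{k_j}|.\tag{C.7}$$
There are $2^{k-1}$ terms. By Hölder's inequality and hypercontractivity, each product of $\zeta$'s has $L^2$ norm at most $(2k)^{k/2}$. It follows that $\bar a_k\le(9k^2)^k$. For a large enough constant $K$,
$$\sum_{K<k\le D}k\bar a_kq^{k-1}\le9D^3\sum_{k>K}(9d^{-c/2})^{k-1}\le d^{-C}/2.$$

For $k\le K$, the term $r=1$ of (C.7) is $|\zeta_k|$, and every other term contains some $\zeta_j$ with $j<k$. By (B.2),
$$\sqrt{\bar a_k}\le\sqrt{a_k}+L\sum_{j<k}\sqrt{a_j}+d^{-\omega(1)}.$$
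Apply the triangle inequality in $\ell^2$ with weights $kq^{k-1}$, and use $q^{k-1}\le q\cdot q^{j-1}$ for $j<k$. This gives
$$\Big(\sum_{k\le K}k\bar a_kq^{k-1}\Big)^{1/2}\le\big(1+O(L\sqrt q)\big)\sqrt{\Lambda'(q)}+d^{-\omega(1)}.$$
Since $L\sqrt q\to0$, the lemma follows. ∎

### C.3 Proof of Lemma B.3

Let $\|B\|_F=1$ and $P=\langle B,\mathbf H_k(X)\rangle/\sqrt{k!}$. Then $\|P\|_2\le1$. By (B.1), $\mathbb E[\zeta_kP]=a_k\langle B,\beta^{\otimes k}\rangle$, while under the null this mean is zero.

Restrict $\zeta_kP$ to the event that both factors are at most a polylogarithmic level $L_0$ in absolute value. By (B.2), the restriction affects some sample with probability $d^{-\omega(1)}$, and it changes the mean by $d^{-\omega(1)}$. The restricted variable is bounded by $L_0^2$ and has variance at most $L_0^2a_k$. Since $n'a_k\ge1$, Bernstein's inequality gives (B.4).

For a step, apply (B.4) to each $e_j\otimes B$ and to $\beta\otimes B$. This gives
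$$\|u-\rho\beta\|_\infty\le\tau,\qquad|u^\top\beta-\rho|\le\tau\le|\rho|/2.$$
Hence $|u^\top\beta|\ge|\rho|/2$ and $\|u\|_2\le|\rho|+\tau\sqrt d$, which proves part 1.

Thresholding removes every entry outside the support of $\beta$, and leaves an error of at most $3\tau$ in each entry on the support. Normalizing then proves part 2.

For part 3, apply (B.4) along an orthonormal basis of the span of $w$ and $\beta$. The projection of $u$ onto that span has norm at most $|\rho|+2\tau\le2|\rho|$. The rest of $u$ is
$$\frac1{n'a_k\sqrt k}\sum_i\zeta_k(Y_i)\,h_{k-1}(X_i^\top w)\,X_i^\perp,$$
where the projections $X_i^\perp$ onto the orthogonal complement are independent of their coefficients. By Chebyshev's inequality, the squares of $\zeta_k(Y_i)h_{k-1}(X_i^\top w)$ sum to $O(n')$ with probability $1-O(1/n')$. A chi-squared tail bound then shows that this part of $u$ has squared norm $O(d/n')$. Together with $|u^\top\beta|\ge|\rho|/2$, this proves part 3. ∎

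### C.4 Proof of Lemma 2.2

By Bayes' formula,
$$a_j=\int\frac{\big(\alpha r_{1,j}+(1-\alpha)r_{2,j}\big)^2}{\alpha r_{1,0}+(1-\alpha)r_{2,0}}\,dy.$$
The generative exponent gives $r_{2,j}=0$ for $1\le j<k$, and $r_{2,k}\not\equiv0$. Since the links are bounded, there is a constant $C$ with
$$|r_{l,j}(y)|\le\phi_\sigma(y)e^{C|y|},\qquad r_{2,0}(y)\ge\phi_\sigma(y)e^{-C(1+|y|)}.$$
Dominated convergence now gives the three claims, with finite limits. Finally, $A_1>0$ because $\int y\,r_{1,1}(y)\,dy=\mathbb E[Zf_1(Z)]\ne0$. ∎
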